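# The Value of Planning Against Attackers of Unknown Memory Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the LEAD model of Fang, Stone and Tambe, a defender can beat her best fixed strategy because the attackers respond to an average of her last $\Gamma$ strategies. Her plan depends on $\Gamma$, and their experiments suggest that guessing too high is safer than guessing too low. This paper asks how much of the long-run gain survives when $\Gamma$ is only known to be at most $G$. For SUQR attackers who weight the last $\Gamma$ rounds equally, we prove the following, with constants depending on the game: (i) in every game, the gain that one plan can secure against all $\Gamma\le G$ is $O(1/\log G)$; (ii) this rate is attained in a two-target game, and so is $G^{-p}$ for every $0<p<1$; (iii) if the best fixed strategy is unique and nondegenerate, a constant gain against a long memory forces a constant loss against some shorter one; and (iv) with identical targets the secure gain is $\Theta(1/G)$. In that case the best gain at a guess $G$ is $\Theta(\log G/G)$ if over-estimation must be harmless, but $\Theta(1)$ if under-estimation must be harmless.

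**Keywords:** Security Games, Repeated Game, Bounded Memory, Robust Planning

## 1 Introduction

Poachers and illegal fishers attack often and know little about current patrols. Fang, Stone and Tambe [7,8] model them as responding to an average of the defender's recent strategies, and show that a defender who plans ahead can profit from the delay. Their planners assume that all attackers share one known memory length $\Gamma$.

To test this assumption, they plan for $\Gamma=3$ and vary the true length from 1 to 4. Over-estimation turns out to be the less harmful error. The experiment concerns one planner, and it raises a question about all of them: how much can a single plan gain against many memory lengths at once, and which kind of error can it be protected against?

We answer this question for SUQR attackers who weight the remembered rounds equally. First, we prove a limit that holds in every game. If a plan gains $g_\Gamma$ over the best fixed strategy against memory length $\Gamma$, then $\sum_\Gamma \max(g_\Gamma,0)/\Gamma$ is bounded by a constant of the game (Theorem 1). The gain that can be secured against all $\Gamma\le G$ is therefore $O(1/\log G)$. By contrast, a known $\Gamma\ge3$ allows a constant gain whenever the best fixed strategy covers two targets fractionally (Proposition 2).

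Second, we show that for long memories over-estimation cannot be made harmless without giving up the gain. In games with a unique nondegenerate optimum, which include all games with one attacker type, a constant gain at length $G$ is paid for by a loss at a shorter length (Theorem 2). With identical targets, under-estimation can be made entirely harmless while keeping a constant gain (Theorem 3).

Third, we find exact rates. The secure gain is $\Theta(1/G)$ with identical targets. With several attacker types and two unequal targets, it can be $\Theta(G^{-p})$ for any $p\in(0,1)$, or $\Theta(1/\log G)$ (Theorem 4).

## 2 Motivating Example

The example uses perfectly rational poachers to keep the arithmetic simple.

*Example 1.* A ranger guards two identical subareas, and uniform random patrols catch 50% of the snares. Poachers choose the subarea that was patrolled less in the last $\Gamma$ days, where $\Gamma<100$ is odd. The ranger believes that $\Gamma=99$, so she switches subareas every 50 days. She then meets the poachers on exactly the first $(\Gamma+1)/2$ days after each switch, and catches $(\Gamma+1)\%$ of the snares. If her belief is right, she catches all of them. If $\Gamma=9$, she catches 10%. Averaged over the fifty possible lengths she catches 51%, so the losses cancel almost all of the gains.

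## 3 Problem Setting

We use the LEAD game of [7] with equal memory weights and no scheduling constraints.

**Definition 1.** *A game has $N\ge2$ targets, $0<K<N$ patrollers and strategy set $C=\{c\in[0,1]^N:\sum_i c_i\le K\}$. There are finitely many attacker types $\omega^l$, with real population shares $w_l>0$ and $\lambda_l:=-\omega_1^l>0$. In round $t$, attackers with memory length $\Gamma$ hold the belief $\eta_\Gamma^t=\frac1\Gamma\sum_{k=1}^\Gamma c^{t-k}$. Under belief $\eta$, the SUQR model [9] sends to target $i$ the share*
$$q_i(\eta)=\sum_l w_l\,\frac{e^{\omega_1^l\eta_i+\omega_2^lR_i^a+\omega_3^lP_i^a}}{\sum_j e^{\omega_1^l\eta_j+\omega_2^lR_j^a+\omega_3^lP_j^a}} .$$
*The defender's utility is $U(\eta,c)=\sum_i q_i(\eta)(P_i^d+\Delta_ic_i)$, where $\Delta_i=R_i^d-P_i^d>0$.*

Table 1. Key notation.

| Notation | Meaning |
|---|---|
| $F(c)=U(c,c)$ | Utility of the fixed strategy $c$ |
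| $v$, $c^*$ | Maximum of $F$ on $C$, and a maximizer |
| $\Delta$, $\lambda$ | $\max_i\Delta_i$ and $\sum_l w_l\lambda_l$ |
| $D(\eta)$ | The vector $(\Delta_iq_i(\eta))_i$ |
| $\hat\alpha_\Gamma(\theta)$ | $\frac1\Gamma\sum_{k=1}^\Gamma e^{-\mathrm{i}k\theta}$ |
| $h(u)$ | $\min(u,1/u)$, with $h(0)=0$ |

Norms are Euclidean, and asymptotic constants may depend on the game. We have
$$U(\eta,c)=F(\eta)+\langle D(\eta),c-\eta\rangle. \tag{1}$$
The Jacobian of the softmax map has norm at most $1/2$, so $D$ is $\Delta\lambda/2$-Lipschitz.

A *profile* is a stationary random sequence $(c^t)_{t\in\mathbb Z}$ in $C$. Its *gain* against length $\Gamma$ is
$$g_\Gamma=\mathbb E\,U(\eta^t_\Gamma,c^t)-v .$$
A mixture of profiles is a profile, and gains mix linearly.

Profiles describe exactly the long-run averages of ordinary strategy sequences. Given a sequence and horizons $T\to\infty$, the empirical distributions of its shifts have a stationary weak limit point. Along the corresponding subsequence, the average utility tends to $v+g_\Gamma$ for every $\Gamma$. Conversely, concatenate independent samples of a profile, of lengths $1,2,3,\dots$. By Kolmogorov's strong law, almost every resulting sequence has average utility $v+g_\Gamma$ for all $\Gamma$.

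**Definition 2.** *With suprema taken over profiles, let*
$$V(G)=\sup\,\min_{\Gamma\le G}g_\Gamma,$$
$$V_{\rm over}(G)=\sup\{g_G: g_\Gamma\ge0\ \text{ for all }\Gamma\le G\},$$
$$V_{\rm under}(G)=\sup\{g_G: g_\Gamma\ge0\ \text{ for all }\Gamma\ge G\}.$$

We call $V(G)$ the *secure gain*. The other two values are the best gains at a guess $G$ when an over-estimate, or an under-estimate, must cause no loss. Note that $0\le V\le V_{\rm over}$.

A game is *regular* if, for some $\kappa>0$, we have $v-F(c)\ge\kappa|c-c^*|^2$ on $C$.

**Proposition 1.** *Every game with one attacker type is regular.*

*Proof.* Following [15], put $u_i=e^{-\lambda c_i}$. This maps $C$ onto the convex set $\{u\in[e^{-\lambda},1]^N:\sum_i\ln u_i\ge-\lambda K\}$. With $b_i=e^{\omega_2R_i^a+\omega_3P_i^a}$,
$$(F(c)-v)\sum_i b_iu_i=\sum_i b_iu_i\Big(P_i^d-v-\frac{\Delta_i}{\lambda}\ln u_i\Big).$$
The right side is strongly concave with maximum 0, so it falls quadratically away from its maximizer. The change of variables is bi-Lipschitz, and $\sum_i b_iu_i$ is positive and bounded. □

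A bounded stationary vector sequence $x$ has a spectral measure $\mu$ on $[0,\pi]$, defined by $\mathbb E\langle x^k,x^0\rangle=\int\cos(k\theta)\,d\mu$. Its window average $y^t_\Gamma=\frac1\Gamma\sum_{k=1}^\Gamma x^{t-k}$ has spectral measure $|\hat\alpha_\Gamma|^2\mu$. We use the elementary bounds
$$|\hat\alpha_\Gamma|\le\min\Big(1,\frac{\pi}{\Gamma\theta}\Big),\qquad |1-\hat\alpha_\Gamma|\le\min(2,\Gamma\theta),\qquad |\hat\alpha_\Gamma|\ge\tfrac12\ \text{ if }\Gamma\theta\le1. \tag{2}$$
We omit $t$ and $\Gamma$ where they are clear.

## 4 Limits on Planning

**Theorem 1.** *In every game, every profile satisfies*
$$\sum_{\Gamma\ge1}\frac{\max(g_\Gamma,0)}{\Gamma}\le14K\Delta\lambda .$$
*In particular, $V(G)\le 14K\Delta\lambda/\ln(G+1)$.*

The idea is that attackers with memory $\Gamma$ follow much slower changes and average out much faster ones. Only frequencies near $1/\Gamma$ can exploit them, and the defender has a bounded variance to divide among frequencies. The difficulty is that the attackers' response is nonlinear and mixes frequencies. The next lemma handles this with a spectral norm that Lipschitz maps cannot enlarge by more than a constant factor.

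**Lemma 1.** *Let $x$ be bounded and stationary, with spectral measure $\mu$ and window average $y_\Gamma$. For every $L$-Lipschitz map $D$,*
$$\big|\mathbb E\langle D(y_\Gamma),x-y_\Gamma\rangle\big|\le 9L\int h(\Gamma\theta)\,d\mu .$$

*Proof.* Let $\mu'$ be the spectral measure of $D(y^t)$. Sum the inequalities
$$\mathbb E|D(y^k)-D(y^0)|^2\le L^2\,\mathbb E|y^k-y^0|^2$$
over $k\ge1$ with weights $k^{-2}$. On $[0,\pi]$,
$$\sum_{k\ge1}\frac{|1-e^{\mathrm{i}k\theta}|^2}{k^2}=\pi\theta-\frac{\theta^2}2\in\Big[\frac{\pi\theta}2,\pi\theta\Big].$$
Together with (2), this gives
$$\int\Gamma\theta\,d\mu'\le2L^2\int\Gamma\theta\,|\hat\alpha|^2d\mu\le2\pi^2L^2\int h(\Gamma\theta)\,d\mu .$$
The sequence $x-y$ has spectral measure $|1-\hat\alpha|^2\mu$. This measure has no atom at 0, and (2) gives
$$\int_{(0,\pi]}\frac{|1-\hat\alpha|^2}{\Gamma\theta}\,d\mu\le4\int h(\Gamma\theta)\,d\mu .$$
Apply Cauchy–Schwarz in the spectral representation of the shift, with weights $\Gamma\theta$ and $1/(\Gamma\theta)$. The resulting constant is $2\sqrt2\,\pi L<9L$. □

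**Proof of Theorem 1:** Let $\mu$ be the spectral measure of $c$. Its mass is $\mathbb E|c|^2\le K$. Since $F\le v$, Equation (1) and Lemma 1 give
$$g_\Gamma\le A\int h(\Gamma\theta)\,d\mu,\qquad A=4.5\,\Delta\lambda .$$
For $\theta>0$,
$$\sum_{\Gamma\ge1}\frac{h(\Gamma\theta)}\Gamma=\sum_{\Gamma\le1/\theta}\theta+\sum_{\Gamma>1/\theta}\frac1{\Gamma^2\theta}\le1+2 .$$
The sum in the theorem is therefore at most $3AK$. The bound on $V$ follows from $\sum_{\Gamma\le G}1/\Gamma\ge\ln(G+1)$. □

In a regular game, slow changes are also costly. Attackers with short memories follow them, so against those attackers the defender is simply playing a suboptimal fixed strategy.

**Theorem 2.** *In a regular game, let $p=\min\{1/2,\ \kappa/(90\Delta\lambda)\}$. For every profile and every $G$,*
$$G^pg_G+\sum_{\Gamma\le G}\Gamma^{p-1}g_\Gamma\le\frac{\kappa K}{2p}. \tag{3}$$
*Hence the worst loss $\max_{\Gamma\le G}\max(-g_\Gamma,0)$ is at least $p\,g_G-\frac12\kappa KG^{-p}$, and $V(G)\le V_{\rm over}(G)=O(G^{-p})$.*

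**Proof of Theorem 2:** Let $\mu$ be the spectral measure of $c-c^*$. Its mass is at most $2K$. Regularity, (1) and Lemma 1 give
$$g_\Gamma\le\int\big(A\,h(\Gamma\theta)-\kappa|\hat\alpha_\Gamma|^2\big)\,d\mu .$$
Fix $\theta$ and put $n=\min(G,1/\theta)$. By (2),
$$\sum_{\Gamma\le G}\Gamma^{p-1}|\hat\alpha_\Gamma|^2\ge\frac14\sum_{\Gamma\le n}\Gamma^{p-1}\ge\frac{n^p-1}{4p}.$$
Next consider $\sum_{\Gamma\le G}\Gamma^{p-1}h(\Gamma\theta)$. The terms with $\Gamma\le n$ contribute at most $\theta n^{p+1}\le n^p$. Other terms exist only if $n=1/\theta$, and they contribute at most $n\sum_{\Gamma>n}\Gamma^{p-2}\le3n^p$. Also $G^ph(G\theta)\le n^p$.

The left side of (3) is thus at most
$$\int\Big(5An^p-\frac{\kappa(n^p-1)}{4p}\Big)d\mu\le\frac{\kappa}{4p}\cdot2K,$$
because $5A\le\kappa/(4p)$. The remaining claims follow from $\sum_{\Gamma\le G}\Gamma^{p-1}\le G^p/p$. □

When the attackers' response is a gradient, a different argument gives the sharp exponents needed in Section 5.

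**Lemma 2.** *Let $x$ and $y$ be the images of $c$ and $\eta$ under a fixed linear map. Suppose there are a smooth function $\Phi\ge0$, a vector $b$ and $p\in(0,2)$ such that, for all $\eta,c\in C$,*
$$U(\eta,c)-v\le-p\,\Phi(y)+\langle b-\nabla\Phi(y),x-y\rangle. \tag{4}$$
*Then there are weights $\nu_\Gamma=\Theta(\Gamma^{p-1})$ such that, uniformly over profiles,*
$$\sum_{\Gamma\le G}\nu_\Gamma g_\Gamma+(G+1)\nu_G\,\mathbb E\Phi(y_{G+1})\le O\Big(\sum_{\Gamma\le G}\Gamma^{p-2}\Big). \tag{5}$$
*In particular, $V(G)=O(G^{-p})$ if $p<1$, and $V(G)=O(1/G)$ if $p>1$.*

*Proof.* Put $\Psi_\Gamma=\mathbb E\Phi(y_\Gamma)$. We have $y^{t+1}_{\Gamma+1}=y^t_\Gamma+(x^t-y^t_\Gamma)/(\Gamma+1)$. Stationarity and Taylor's theorem give
$$(\Gamma+1)(\Psi_{\Gamma+1}-\Psi_\Gamma)=\mathbb E\langle\nabla\Phi(y_\Gamma),x-y_\Gamma\rangle+O(1/\Gamma).$$
Since $\mathbb E(x-y_\Gamma)=0$, condition (4) yields
$$g_\Gamma\le(\Gamma+1-p)\Psi_\Gamma-(\Gamma+1)\Psi_{\Gamma+1}+O(1/\Gamma).$$
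Let $\nu_1=1$ and $\nu_{\Gamma+1}=\nu_\Gamma(\Gamma+1)/(\Gamma+2-p)$. Then $\nu_\Gamma=\Theta(\Gamma^{p-1})$, and the weighted sum telescopes to (5). Dividing by $\sum_{\Gamma\le G}\nu_\Gamma=\Theta(G^p)$ bounds $V(G)$. □

## 5 Robust Planning

Our profiles move coverage between two targets. Suppose $0<c_1^*,c_2^*<1$, let $z=e_1-e_2$, and write $c=c^*+xz$ and $\eta=c^*+yz$. By (1),
$$U(\eta,c)-v=f(y)+(x-y)\,m(y), \tag{6}$$
where $f(y)=F(\eta)-v$ and $m(y)=\Delta_1q_1(\eta)-\Delta_2q_2(\eta)$. Here $f(0)=f'(0)=0$ and $m'<0$. Define $\beta=-m'(0)>0$ and $r=-f''(0)/\beta\ge0$.

The *wave* of frequency $\theta$ and small amplitude $a$ is the profile $x^t=a\cos(\theta t+\varphi)$, with a uniformly random phase $\varphi$.

**Lemma 3.** *Uniformly in $\Gamma$ and $\theta$, the wave has gain*
$$g_\Gamma=\frac{\beta a^2}4\Big(Q_\Gamma(\theta)+O\big(a|\hat\alpha_\Gamma|^2\big)\Big),\qquad Q_\Gamma=(2-r)|\hat\alpha_\Gamma|^2-2\,\mathrm{Re}\,\hat\alpha_\Gamma .$$

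*Proof.* Expression (6) equals $m(0)(x-y)+\frac\beta2\big((2-r)y^2-2xy\big)+O(ay^2)$. We have $\mathbb Ex=\mathbb Ey=0$, $\mathbb Ey^2=\frac{a^2}2|\hat\alpha|^2$ and $\mathbb Exy=\frac{a^2}2\mathrm{Re}\,\hat\alpha$. □

### 5.1 Known memory length

**Proposition 2.** *If $c^*$ has two coordinates in $(0,1)$, there is $\gamma>0$ such that for each $\Gamma\ge3$ some profile has $g_\Gamma\ge\gamma$.*

*Proof.* Take $\delta=1/(2r+1)$ and $\theta=(2\pi-2\delta)/\Gamma$. Then
$$s:=|\hat\alpha|=\frac{\sin\delta}{\Gamma\sin(\theta/2)}\in\Big[\frac{\sin\delta}\pi,\delta\Big],\qquad \mathrm{Re}\,\hat\alpha=-s\cos(\theta/2-\delta)\le-\frac s2 .$$
So $Q\ge s-rs^2\ge s/2$. Apply Lemma 3 with a small amplitude that does not depend on $\Gamma$. □

### 5.2 Identical targets

**Theorem 3.** *If all targets have the same payoffs, then*
$$V(G)=\Theta\Big(\frac1G\Big),\qquad V_{\rm over}(G)=\Theta\Big(\frac{\log G}G\Big),\qquad V_{\rm under}(G)=\Theta(1).$$
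*Moreover, a single profile has $g_\Gamma=\Omega(1/\Gamma)$ for all $\Gamma$.*

Avoiding losses against short memories forces the window averages to settle at least as fast as those of independent noise. This leaves little to exploit at length $G$. Avoiding losses against long memories requires only that the window sums become no more spread out as the window grows beyond $G$.

**Proof of Theorem 3:** Normalize $P_i^d=0$ and $\Delta_i=1$.

*Upper bounds.* In this part, let $x$ and $y$ be the projections of $c$ and $\eta$ onto the vectors with coordinate sum zero. On that space put
$$\Phi(y)=\sum_l\frac{w_l}{\lambda_l}\ln\Big(\frac1N\sum_ie^{-\lambda_ly_i}\Big).$$
Then $U(\eta,c)=\frac1N\sum_ic_i-\langle\nabla\Phi(y),x\rangle$. On bounded subsets of this space, $\Phi$ is smooth and strongly convex, with minimum $\Phi(0)=0$. Hence $\Phi(y)=\Theta(|y|^2)$, and
$$\langle\nabla\Phi(y),y\rangle\ge\Phi(y)+\Omega(|y|^2)\ge p\,\Phi(y)$$
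for some $p\in(1,2)$. It follows that $v=K/N$, that $c^*$ is uniform, and that (4) holds with $b=0$. Lemma 2 gives $V(G)=O(1/G)$.

Now suppose $g_\Gamma\ge0$ for all $\Gamma\le G$. Applying (5) at each smaller value of $G$ gives $\mathbb E|y_\Gamma|^2=O(1/\Gamma)$ for $\Gamma\le G$. By (2), the spectral measure of $x$ satisfies $\mu[0,1/\Gamma]=O(1/\Gamma)$ for these $\Gamma$.

By (4) and Lemma 1, $g_G\le O\big(\int h(G\theta)\,d\mu\big)$. Let $J=\lfloor\log_2G\rfloor$. Split the integral into $[0,2^{-J}]$, the intervals $(2^{-j-1},2^{-j}]$ for $0\le j<J$, and $(1,\pi]$. Each part contributes $O(1/G)$, so $V_{\rm over}(G)=O(\log G/G)$. The bound $V_{\rm under}\le1$ is trivial.

*Lower bound on $V$.* We return to the scalar coordinates of (6). Here $U-v=x\,m(y)$ and $m(0)=0$, so $r=2$ and $Q_\Gamma=-\frac2\Gamma\sum_{k=1}^{\Gamma}\cos k\theta$.

Draw the frequency of a wave from the density $(1-\cos\theta)/\pi$ on $[0,\pi]$. Then $\mathbb EQ_\Gamma=1/\Gamma$ and $\mathbb E|\hat\alpha_\Gamma|^2=1/\Gamma^2$. For a small fixed amplitude, Lemma 3 gives $g_\Gamma=\Omega(1/\Gamma)$ for all $\Gamma$. Call this the *base profile*.

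*Lower bound on $V_{\rm over}$.* The sums $\sum_{j=1}^{G}\sin(j\theta)/j$ are bounded in absolute value by a constant $B$, independent of $G$ and $\theta$ [16]. Therefore
$$\frac1\pi\Big(1-\frac{\sin((G+1)\theta)}B\sum_{j=1}^G\frac{\sin j\theta}j\Big)$$
is a probability density on $[0,\pi]$, bounded by $2/\pi$. Under this density, $\mathbb E|\hat\alpha_\Gamma|^2\le2/\Gamma$ and
$$\mathbb E\cos k\theta=-\frac1{4B(G+1-k)}\qquad(1\le k\le G).$$
A wave of fixed amplitude with this random frequency has $g_\Gamma\ge-O(1/\Gamma)$ for $\Gamma\le G$, and $g_G\ge(\Omega(\log G)-O(1))/G$. Mix it into the base profile with a small constant probability. The mixture has $g_\Gamma\ge0$ for all $\Gamma\le G$, and $g_G=\Omega(\log G/G)$.

*Lower bound on $V_{\rm under}$.* The base profile covers $G\le2$. For $G\ge3$, put $\ell=\lfloor G/3\rfloor$ and $G'=G-\ell+1>2\ell$. Mark each integer independently with probability $\rho=1/(2\ell)$. Let $Y_t$ be the distance from $t$ to the nearest mark, capped at $\ell$. Define
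$$X_t=Y_t-Y_{t-G'},\qquad x^t=\varepsilon(X_t-X_{t-1}).$$
Since $|x^t|\le2\varepsilon$, this profile is feasible for a small fixed $\varepsilon\le 1$.

Fix $\Gamma\ge G$ and put $k=\Gamma-G'\ge0$. The window sum $S_\Gamma=\Gamma y_\Gamma$ has the law of
$$\varepsilon(Y_0-Y_{-G'}-Y_{-\Gamma}+Y_{-\Gamma-G'}).$$
The first term, the middle pair and the last term depend on disjoint sets of marks. So $S_\Gamma$ has the law of $\varepsilon(Z-Y_0-Y_k)$, where $Z$ is a sum of two independent copies of $Y_0$ and is independent of $(Y_0,Y_k)$. The same holds for $S_{\Gamma+1}$ with $k+1$ in place of $k$.

Let $\phi'=-m$. Then $\phi$ is convex on $\mathbb R$, and $\phi''\ge\beta_0>0$ on $[-1,1]$. Put $\psi(n)=\Gamma\,\mathbb E\,\phi(\varepsilon(Z-n)/\Gamma)$. The sum $S_\Gamma+x$ has the law of $S_{\Gamma+1}$, so convexity gives
$$g_\Gamma=-\mathbb E\big[x\,\phi'(S_\Gamma/\Gamma)\big]\ge\mathbb E\psi(Y_0+Y_k)-\mathbb E\psi(Y_0+Y_{k+1}).$$
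The second differences $\psi_2(n)=\psi(n+2)-2\psi(n+1)+\psi(n)$ are at least $\beta_0\varepsilon^2/\Gamma$ for $0\le n\le2\ell-2$. Summing them gives
$$\mathbb E\psi(Y_0+Y_k)=2\mathbb E\psi(Y_0)-\psi(0)+\sum_{i,j=0}^{\ell-1}\psi_2(i+j)\Pr(Y_0>i,\ Y_k>j).$$
The probability equals $(1-\rho)^{u}$, where $u$ is the number of integers in $[-i,i]\cup[k-j,k+j]$. This number is nondecreasing in $k$. Hence $g_\Gamma\ge0$.

For $\Gamma=G$ we have $k=\ell-1$. Passing to $k+1$ increases $u$ by one for each of the $\ell(\ell+1)/2$ pairs with $i+j\ge\ell-1$. Each of these probabilities falls by at least $\rho(1-\rho)^{4\ell}\ge\rho/16$. Thus
$$g_G\ge\frac{\beta_0\varepsilon^2}{G}\cdot\frac{\ell}{64}\ge\frac{\beta_0\varepsilon^2}{320}.\qquad\square$$

### 5.3 Unequal targets

The next theorem shows that the rate in Theorem 1 is optimal. It also shows that Theorem 2 fails without regularity, and that its exponent must depend on the game.

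**Theorem 4.** *Among games with two targets and one patroller:*

*(a) for every $p\in(0,1)$ there is a regular game with $V(G)=\Theta(G^{-p})$;*

*(b) there is a game with $V(G)=\Theta(1/\log G)$ and $V_{\rm over}(G)=\Theta(1)$.*

We choose the attacker population so that slow departures from $c^*$ are cheap. The defender can then afford to vary her patrols on all time scales up to $G$.

Take $\Delta_1=\Delta_2=1$, $P_1^d-P_2^d=2d$, $R_1^a-R_2^a=2$ and $\omega_3^l=0$. Let $x=(c_1-c_2)/2$ and $y=(\eta_1-\eta_2)/2$, both in $I=[-\frac12,\frac12]$. Then
$$U(\eta,c)=\tfrac12(P_1^d+P_2^d+c_1+c_2)+(d+x)\,m(y),\qquad m(y)=\sum_lw_l\tanh(\omega_2^l-\lambda_ly). \tag{7}$$
Put $f(y)=(d+y)m(y)-d\,m(0)$. If $f\le0$ on $I$, then $c^*=(\frac12,\frac12)$ is optimal, and $U-v$ equals expression (6) minus $(1-c_1-c_2)/2$.

**Lemma 4.** *Let $m_0$ be smooth on $I$, with $|m_0|<1$ and $m_0'<0$. Let $P$ be a quartic polynomial with all four roots in $I$, and let $\delta>0$. Some attacker population has $|m-m_0|\le\delta|P|$ on $I$.*

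*Proof.* The functions $m$ in (7) form a convex set. Extend $m_0$ to a smooth nonincreasing function on $\mathbb R$ that equals $1$ far to the left and $-1$ far to the right. Then $-m_0'/2$ is a probability density, and
$$\int\tanh(n(b-y))\,\frac{-m_0'(b)}2\,db=\int\frac n2\,\mathrm{sech}^2(n(b-y))\,m_0(b)\,db .$$
The right side tends to $m_0$ in $C^4(I)$ as $n\to\infty$. Discretizing the left side shows that populations approximate $m_0$ in $C^4(I)$.

Let $\Lambda m\in\mathbb R^4$ be the Hermite interpolation data of $m$ at the roots of $P$. Choose small cubics $u_0,\dots,u_4$ such that 0 is interior to the convex hull of the $\Lambda u_j$. Each $m_0+u_j$ still satisfies the hypotheses. Approximate each one so closely that $\Lambda m_0$ stays in the convex hull of the approximants' data. A convex combination $m$ of the approximants then has $\Lambda m=\Lambda m_0$, and it can be made arbitrarily $C^4$-close to $m_0$. The Hermite remainder formula gives the claim. □

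**Proof of Theorem 4(a):** Take $d=2$, and let $\Phi(y)=y\,m(0)-\int_0^ym$. Since $m'<0$, we have $\Phi=\Theta(y^2)$. The expression $f+p\Phi$ is linear in $m$. Differentiation shows that it vanishes identically for
$$m_p(y)=\frac{(1+y/2)^{p-1}-p}{2(1-p)} .$$
This function has $m_p(0)=\frac12$ and $-\frac49\le m_p'<0$ on $I$. For small $\sigma>0$, apply Lemma 4 to $m_p-\sigma y^4$ with $P=y^4$. It gives a population with $m=m_p-e$, where $\frac12\sigma y^4\le e\le2\sigma y^4$. Then
$$-f-p\Phi=(2+y)\,e(y)-p\int_0^ye\ \ge\ \big(\tfrac34-\tfrac15\big)\sigma y^4\ \ge\ 0 .$$
So $f\le-p\Phi$. The game is regular, and (4) holds with $b=m(0)$. Lemma 2 gives $V(G)=O(G^{-p})$. Also $f+p\Phi=O(y^4)$, so $r=p$.

For the lower bound we use the spectrum of fractional Gaussian noise [12, Section 7.2]. For each $s\in(0,1)$ there is a probability density $\chi_s(\theta)=\Theta(\theta^{s-1})$ on $(0,\pi]$ with $\int|\hat\alpha_\Gamma|^2\chi_s=\Gamma^{-s}$ for all $\Gamma$. From $(\Gamma+1)|\hat\alpha_{\Gamma+1}|=|1+\Gamma\hat\alpha_\Gamma|$ and Taylor's theorem,
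$$\int2\,\mathrm{Re}\,\hat\alpha_\Gamma\;\chi_s=\frac{(\Gamma+1)^{2-s}-\Gamma^{2-s}-1}\Gamma\le(2-s)\Gamma^{-s}.$$
Hence
$$\int Q_\Gamma\,\chi_s\ge(s-p)\Gamma^{-s}. \tag{8}$$

Fix $s\in(p,1)$ with $2(s-p)<p$. Put $\theta_0=p/(4G)$ and $\chi=\chi_p\mathbf 1_{\theta>\theta_0}+\chi_s$. For $\theta\le\theta_0$ and $\Gamma\le G$, the bounds (2) give $Q_\Gamma\le-p+2\Gamma\theta\le-p/2$. Applying (8) at both $p$ and $s$,
$$\int Q_\Gamma\,\chi\ \ge\ \frac p2\int_0^{\theta_0}\chi_p+(s-p)\Gamma^{-s}=\Omega(G^{-p})+(s-p)\Gamma^{-s}.$$

Draw $\theta$ from the density $\chi(\theta)\,\theta^{-2(s-p)}/Z$. The normalizer $Z$ is bounded uniformly in $G$, by the choice of $s$. Play the wave of frequency $\theta$ and amplitude $a(\theta)=\varepsilon\theta^{s-p}$. Since $a\chi=O(\varepsilon\chi_s)$, Lemma 3 gives
$$g_\Gamma=\frac{\beta\varepsilon^2}{4Z}\Big(\int Q_\Gamma\,\chi+O(\varepsilon\Gamma^{-s})\Big).$$
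For a small $\varepsilon$ independent of $G$, the term $(s-p)\Gamma^{-s}$ absorbs the error. Thus $g_\Gamma=\Omega(G^{-p})$ for all $\Gamma\le G$. □

**Proof of Theorem 4(b):** Let $d$ be large. In this proof the constants in $O(\cdot)$ are absolute. Put $P=y^2(1-4y^2)$ and apply Lemma 4 to $\frac d{2(d+y)}-d^{-3}P$. It gives a population with
$$m=\frac d{2(d+y)}-e,\qquad0\le e\le2d^{-3}P .$$
Then $f=-(d+y)e$ lies between $-O(d^{-2})P$ and 0, and $m(y)=\frac12-\frac y{2d}+O(d^{-2})y^2$. By (6), every profile with $c_1+c_2=1$ has
$$g_\Gamma\ge\frac1{2d}\,\mathbb E[y(y-x)]-O(d^{-2})\,\mathbb E\big[P(y)+|x-y|\,y^2\big]. \tag{9}$$

Cut time into blocks of length $\ell$ with a uniformly random offset. In each block, patrol one target chosen by an independent fair coin. Then $x=\pm\frac12$, with covariance $R(k)=\frac14\max(0,1-k/\ell)$ at lag $k$.

The last bracket in (9) vanishes when rounds $t-\Gamma,\dots,t$ lie in one block, which fails with probability at most $\Gamma/\ell$. The bracket is also at most $2y^2$, and $\mathbb Ey^2\le\ell/(4\Gamma)$. Its mean is therefore at most $h(\Gamma/\ell)$.

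For $j,k$ independent and uniform on $\{1,\dots,\Gamma\}$,
$$\mathbb E[y(y-x)]=\mathbb ER(|j-k|)-\mathbb ER(k).$$
This is nonnegative, because $R$ is nonincreasing and $|j-k|$ is stochastically smaller than $k$. If $\Gamma\le\ell$, it equals
$$\frac1{4\ell}\Big(\frac{\Gamma+1}2-\frac{\Gamma^2-1}{3\Gamma}\Big)\ge\frac\Gamma{24\ell}.$$

Now draw $\ell$ uniformly from $1,2,4,\dots,2^J$, where $J=\lceil\log_2G\rceil$. For each $\Gamma\le G$, one of these lengths lies in $[\Gamma,2\Gamma)$, and $\sum_\ell h(\Gamma/\ell)\le4$. Hence
$$g_\Gamma\ge\frac1{J+1}\Big(\frac1{96d}-O(d^{-2})\Big).$$
For a large fixed $d$, this matches Theorem 1.

Finally, the single length $\ell=G$ gives $g_\Gamma\ge\frac\Gamma G\big(\frac1{48d}-O(d^{-2})\big)$ for all $\Gamma\le G$. This proves the claim about $V_{\rm over}$. □

## 6 General Case and Extensions

**Attackers with different memory lengths.** A defender might learn a common $\Gamma$ from attack data. Suppose instead that a share proportional to $1/\Gamma$ of each attacker type has memory length $\Gamma$, for $\Gamma\le G$. By Theorem 1 and Section 3, every strategy sequence has long-run gain at most $14K\Delta\lambda/\ln(G+1)$ against this population. The bound holds for each realized sequence, so it also applies to a defender who knows the population and adapts to attacks. With identical targets, shares proportional to the weights $\nu_\Gamma$ of Lemma 2 limit her to $O(1/G)$.

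**Other memory weights.** Suppose the attackers indexed by $\Gamma$ use a probability vector of weights $(\alpha_\tau)_{\tau\ge0}$ satisfying, for a constant $B\ge1$,
$$\sum_\tau\tau\alpha_\tau\le B\Gamma,\qquad\alpha_0+\sum_{\tau\ge1}|\alpha_\tau-\alpha_{\tau-1}|\le B/\Gamma .$$
This includes exponential forgetting at rate $1/\Gamma$. Then $|1-\hat\alpha|\le B\Gamma\theta$ and $|\hat\alpha|\le\pi B/(2\Gamma\theta)$. So (2) holds with $2B\theta$ in place of $\theta$ and a larger constant in its first bound. The proofs of Theorems 1 and 2 use nothing else about the weights. Both theorems therefore hold with constants, and an exponent, that also depend on $B$.

With identical targets, the secure gain remains $\Theta(1/G)$ if the weights may be any nonincreasing probability vector on lags $1,\dots,G$. The upper bound is inherited from equal weights. For the lower bound, the base profile has $\mathbb EQ=\alpha_1\ge1/G$ and $\mathbb E|\hat\alpha|^2\le2\alpha_1^2$.

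**Perfectly rational attackers.** Finite $\omega_1$ is essential. In the game of Example 1, let $c_1^t=\frac12+\frac14(\zeta^t-\zeta^{t-1})$ and $c_2^t=1-c_1^t$, where the $\zeta^t$ are independent fair signs. Rational poachers who split ties evenly have $m=-\frac12(\zeta^{t-1}-\zeta^{t-\Gamma-1})$. The gain $\mathbb E[xm]$ is then $1/8$ for every $\Gamma$.

## 7 Related Work

The model and the robustness experiment are due to Fang et al. [7,8]. Their guarantees for cyclic profiles assume known memory weights. Ahmadi et al. [1] compute optimal cycles against count-based learners with a given memory length.

The closest result is that of Schneider and Vodrahalli [13]. They show that a mean-based learner restricted to one window has constant regret per round, while averaging a tuned learner over all windows up to $G$ gives regret $O(\sqrt{\log N/G})$. Lemma 2 similarly runs a potential argument along a growing window. However, low regret does not hold the opponent to her Stackelberg value in general-sum games [4]. Theorems 1 and 2 bound the defender's utility directly, and Theorems 3 and 4 give exact rates.

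Mixing over time scales also underlies selective prediction [6,11] and recent swap-regret algorithms [3,10]. Selective prediction achieves mean squared error $\Theta(1/\log G)$ on sequences of length $G$. The second term of (1) is linear in the prediction error, so bounding it by the size of that error loses a square root. Lemma 1 avoids this loss.

Several of our tools are classical. Lemma 1 uses the contraction property of Dirichlet forms [2]. The proof of Theorem 3 uses Fejér's polynomials [16] and the comparison of joint distributions by concordance [14]. The last step of Lemma 4 is the standard argument for simultaneous interpolation and approximation [5].

## 8 Conclusion

For SUQR attackers who average their last $\Gamma$ observations, this paper has shown that: (i) the gain secured against all $\Gamma\le G$ is $O(1/\log G)$ in every game, and this is tight; (ii) every rate $G^{-p}$ with $0<p\le1$ occurs; (iii) in regular games, a constant gain against a long memory forces a constant loss against a shorter one; and (iv) with identical targets, under-estimation can be made harmless while keeping a constant gain.

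These results concern long horizons and large $G$. They do not contradict the experiment at $\Gamma=3$ in [7], but they show that its lesson does not extend to long memories. Determining the exact rate in an arbitrary regular game remains open.

## References

1. S. Ahmadi, A. Blum, D. Chakarov, and M. Dutz. On the power of deception in repeated games. arXiv:2607.23049, 2026.
2. A. Beurling and J. Deny. Espaces de Dirichlet I: Le cas élémentaire. *Acta Mathematica*, 99, 1958.
3. Y. Dagan, C. Daskalakis, M. Fishelson, and N. Golowich. From external to swap regret 2.0: An efficient reduction for large action spaces. In *STOC*, 2024.
4. Y. Deng, J. Schneider, and B. Sivan. Strategizing against no-regret learners. In *NeurIPS*, 2019.
5. F. Deutsch. Simultaneous interpolation and approximation in topological linear spaces. *SIAM Journal on Applied Mathematics*, 14, 1966.
6. A. Drucker. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 5(3), 2013.
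7. F. Fang, P. Stone, and M. Tambe. Designing defender strategies against frequent adversary interaction. Workshop paper, 2015.
8. F. Fang, P. Stone, and M. Tambe. When security games go green: Designing defender strategies to prevent poaching and illegal fishing. In *IJCAI*, 2015.
9. T. H. Nguyen, R. Yang, A. Azaria, S. Kraus, and M. Tambe. Analyzing the effectiveness of adversary modeling in security games. In *AAAI*, 2013.
10. B. Peng and A. Rubinstein. Fast swap regret minimization and applications to approximate correlated equilibria. In *STOC*, 2024.
11. M. Qiao and G. Valiant. A theory of selective prediction. In *COLT*, 2019.
12. G. Samorodnitsky and M. S. Taqqu. *Stable Non-Gaussian Random Processes*. Chapman & Hall, 1994.
13. J. Schneider and K. Vodrahalli. Online learning with bounded recall. In *ICML*, 2024.
14. A. H. Tchen. Inequalities for distributions with given marginals. *Annals of Probability*, 8(4), 1980.
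15. R. Yang, F. Ordóñez, and M. Tambe. Computing optimal strategy against quantal response in security games. In *AAMAS*, 2012.
16. A. Zygmund. *Trigonometric Series*. Cambridge University Press, 2nd edition, 1959.
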